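# Landmark-SND: Tight Query Bounds for Averaging Behavioral Distances of Negative Type

Claude

*Autonomous unpublished manuscript*

## Abstract

System Neural Diversity (SND) is the mean behavioral distance over all pairs of $n$ agents. Graph-SND approximates it from the edges of a graph chosen in advance. We determine how many distance evaluations any estimator needs when the distances are of negative type, a class that includes SND for diagonal Gaussian policies and for categorical policies under total variation. For relative error $\varepsilon\le 1/2$ and failure probability $\delta\le1/4$, the answer is
$$\Theta\Big(\min\Big\{n^2,\; n+\varepsilon^{-1}\sqrt{n\min\{n,\log(1/\delta)\}}\Big\}\Big).$$
Below the cap $n^2$, this is $n/\varepsilon$ for deterministic estimators and $n+\sqrt n/\varepsilon$ at constant confidence. Graphs chosen in advance need order $n/\varepsilon^2$ and $n+1/\varepsilon^2$ edges, respectively, whatever the post-processing. The adaptive lower bound already holds for $\{0,1\}$-valued distances. The upper bound comes from a deterministic algorithm that reads $O(nk)$ entries of a positive semidefinite matrix and approximates it to spectral error $k^{-1}\sum_{j>k}\lambda_j$. This also answers a question of Bhattacharjee et al. (2024) on deterministic matrix approximation.

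## 1 Introduction

SND summarizes the heterogeneity of a multi-agent team by averaging $\binom n2$ distances between policies [5]. Graph-SND, due to Ray [23], averages over a sparse graph instead. Ray proves error $O(D_{\max}/\sqrt m)$ for $m$ random edges, and relative error $O(1/\sqrt d)$ for $d$-regular Ramanujan graphs under a nuclear-norm condition. The paper suggests adaptive graphs as future work. It also leaves a gap between its $\widetilde O(1/\sqrt n)$ guarantee at $\Theta(n\log n)$ edges and the errors near $1/n$ seen in experiments.

We ask how far these rates can be improved when each pair may be selected after seeing the earlier distances. For diagonal Gaussian policies and for total variation, the distance matrix is of *negative type*: its entries are squared Euclidean distances. On this class, with a budget of order $nd$ evaluations, adaptivity reduces the optimal relative error by a factor of order $\sqrt d$, and no estimator does better.

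| | Pairs chosen in advance | Pairs chosen adaptively |
|---|---|---|
| Deterministic | $\Theta(n/\varepsilon^2)$ | $\Theta(n/\varepsilon)$ |
| Success probability $3/4$ | $\Theta(n+1/\varepsilon^2)$ | $\Theta(n+\sqrt n/\varepsilon)$ |

**Table 1:** Distance evaluations needed for relative error $\varepsilon\le1/2$ on negative-type distances. Each entry is capped at $n^2$.

**Contributions.** (i) We prove a lower bound for all adaptive estimators and all $\delta\le 1/4$, with no logarithmic loss (Theorem 6). (ii) We give an estimator, Landmark-SND, that matches it on negative-type distances (Theorem 5). To our knowledge, the best earlier bounds in this query model were $O(n/\varepsilon^2)$ deterministically [2] and $O(n+1/\varepsilon^2)$ with randomness [9], even for Euclidean distances. (iii) We show that $O(n/\varepsilon)$ deterministic entry queries approximate any bounded positive semidefinite (PSD) matrix to spectral error $\varepsilon n$, as asked in [6] (Theorem 3). (iv) We show that the gain needs adaptivity, and that a nuclear-norm bound alone does not give the deterministic gain (Propositions 9 and 10).

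## 2 Related Work

**Average distance in metric spaces.** Indyk [17] gave a sublinear estimator. Barhum, Goldreich and Shraibman [2] showed that $O(n/\varepsilon^2)$ uniform pairs suffice, and that expanders do the same deterministically for Euclidean distances. Chechik, Cohen and Kaplan [9] reached $O(n+1/\varepsilon^2)$ for all metrics by weighted sampling. For general metrics, deterministic constant-factor approximation needs superlinearly many queries [13]. Sketching methods such as [16] use coordinates of the points, which our model does not provide.

**Entry queries to PSD matrices.** Musco and Musco [21] obtain the error in Theorem 3 from $O(nk\log k)$ entries using randomness. Related randomized algorithms appear in [1, 7]. Bhattacharjee et al. [6] give deterministic spectral error $\varepsilon n$ from $O(n/\varepsilon^2)$ entries of a bounded PSD matrix, or $O(n\log n/\varepsilon)$ when the entries lie in $\{-1,0,1\}$. They prove a lower bound of $\Omega(n/\varepsilon)$ and ask whether it can be attained in general.

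**Techniques we build on.** Our selection procedure combines three known ideas: deterministic sparsification [3, 12], the ridge scaling and projection-cost preservation of [10, 11], and merge-and-reduce with growing blocks [4, 8]. Subtracting a low-rank approximation and sampling the remainder is the idea of Hutch++ [20] and Nyström++ [22], which use matrix-vector products. Our lower bound applies a variance inequality for repulsive particle systems, due to Ginibre [14], to the posterior distribution of a query algorithm. We prove the form we need.

## 3 Background

### 3.1 SND and Graph-SND

As in [23], fix a set of rollout observations. Let $D_{ij}$ be the average, over these observations, of the distance between the action distributions of agents $i$ and $j$. Then
$$\mathrm{SND}(D)=\binom n2^{-1}\sum_{i<j}D_{ij},$$
and Graph-SND is a weighted mean of $D_{ij}$ over the edges of a graph.

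Let $\mathcal N_n$ be the set of pseudometrics on $[n]$ of the form $D_{ij}=\|x_i-x_j\|^2$ for Euclidean vectors $x_i$. This is a convex cone, and it contains all Euclidean and all $\ell_1$ pseudometrics [24]. A *partition metric* equals $0$ within the classes of a partition of $[n]$ and $1$ across classes. Partition metrics are both Euclidean and $\ell_1$.

### 3.2 The query model

An estimator learns about $D$ only by querying entries. Its *budget* is the largest number of queries it ever makes. Other computation, in exact real arithmetic, is not counted.

Let $q_{\rm ad}(n,\varepsilon,\delta)$ be the least budget that guarantees, for every $D\in\mathcal N_n$, error at most $\varepsilon\,\mathrm{SND}(D)$ with probability at least $1-\delta$. Define $q_{\rm fix}$ likewise for estimators that choose all pairs, possibly at random, before seeing any answer. The value $\delta=0$ stands for deterministic estimators. Throughout,
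$$n\ge4,\qquad 0<\varepsilon\le\tfrac12,\qquad 0\le\delta\le\tfrac14,\qquad L=\min\{n,\log(1/\delta)\}.$$
All implied constants are absolute.

For a PSD matrix $A$ with eigenvalues $\lambda_1\ge\lambda_2\ge\cdots$, put
$$\tau_k(A)=\sum_{j>k}\lambda_j=\min_Q\operatorname{tr}(AQ),$$
where $Q$ ranges over orthogonal projections of corank at most $k$.

## 4 Landmark-SND

Query the first row of $D$ and define
$$K_{ij}=\tfrac12(D_{i1}+D_{j1}-D_{ij})=\langle x_i-x_1,\,x_j-x_1\rangle .$$
The matrix $K$ is PSD, its diagonal is now known, and each other entry costs at most one query. For a set $\Lambda\subseteq[n]$ of *landmarks*, the Nyström approximation and its residual are
$$\widetilde K=K_{:,\Lambda}K_{\Lambda,\Lambda}^{+}K_{\Lambda,:},\qquad Z=K-\widetilde K .$$
Once the landmark columns have been read, an entry of $Z$ also costs at most one query.

**Definition 1 (Landmark-SND).** Given an integer $k\ge1$, choose $\Lambda$ by Theorem 3 below. The deterministic estimate is
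$$\mathrm{SND}_\Lambda=\frac{2\,\big(n\operatorname{tr}K-\mathbf 1^\top\widetilde K\mathbf 1\big)}{n(n-1)} .$$
A *residual sample* is $Y=2nZ_{ij}/(n-1)$, with $(i,j)$ uniform in $[n]^2$. The randomized estimate subtracts from $\mathrm{SND}_\Lambda$ the median of $\lceil 8L\rceil$ independent means, each of $\lceil nk/L\rceil$ independent residual samples.

## 5 Theoretical Analysis

Appendix A contains all proofs.

### 5.1 Core properties

**Proposition 2 (Geometry of SND).** The matrix $D$ lies in $\mathcal N_n$ for diagonal Gaussian policies under $W_2$ and for categorical policies under total variation. Conversely, given enough distinct observations, every $\ell_1$ pseudometric on $[n]$ arises from one-dimensional Gaussian policies of unit variance.

**Theorem 3 (Deterministic landmarks).** Given a PSD matrix $K\in\mathbb R^{n\times n}$ and an integer $k\ge1$, a deterministic algorithm reads $O(nk)$ entries and outputs a set $\Lambda$ of size $O(k)$, with its Nyström approximation, such that
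$$0\preceq K-\widetilde K\preceq\frac{\tau_k(K)}k\,I .$$
Moreover, $\operatorname{tr}(K-\widetilde K)\le(1+r/k)\,\tau_r(K)$ for every $r\le k$.

**Remark 4 (Bounded matrices).** If $|K_{ij}|\le1$, then $\tau_k(K)\le n$. Taking $k=\lceil1/\varepsilon\rceil$ gives spectral error $\varepsilon n$ from $O(n/\varepsilon)$ entries. This answers the question in [6, §1.1.2] and matches the lower bound in [6, Theorem 10].

**Theorem 5 (Accuracy).** For $D\in\mathcal N_n$, both versions of Landmark-SND use $O(nk)$ queries. The deterministic version satisfies
$$\mathrm{SND}(D)\le\mathrm{SND}_\Lambda\le(1+1/k)\,\mathrm{SND}(D).$$
If $\log(1/\delta)\le n$, the randomized version has relative error at most $(3/k)\sqrt{L/n}$ with probability at least $1-\delta$.

### 5.2 A lower bound for adaptive estimators

**Theorem 6 (Adaptive lower bound).** Suppose an estimator with budget $m\ge n/4$ has additive error at most $\varepsilon$, with probability at least $1-\delta$, on every partition metric. Then
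$$m=\Omega\big(\min\{n^2,\sqrt{nL}/\varepsilon\}\big).$$
If the guarantee is for relative error $\varepsilon$, then $m\ge n/4$ holds automatically and the same bound follows.

In the hard instance, about half the agents have a unique behavior. Each remaining agent adopts one of $R$ shared behaviors, where $R$ is a large multiple of $m/n$. Changing the sharing fraction by $\theta$ moves SND by order $\theta/R$. We show that the queries retain only a small fraction of the information about $\theta$, however they are chosen. A change of order $\sqrt{L/n}$ therefore cannot be detected with confidence $1-\delta$.

**Corollary 7 (Query complexity).**
$$q_{\rm ad}(n,\varepsilon,\delta)=\Theta\big(\min\{n^2,\;n+\sqrt{nL}/\varepsilon\}\big).$$
The same holds on any subclass of $\mathcal N_n$ containing the partition metrics, including the Euclidean and the $\ell_1$ pseudometrics.

**Remark 8 (The $1/n$ scale).** At constant confidence and budget $\Theta(n\log n)$, the optimal relative error on $\mathcal N_n$ is $\Theta(1/(\sqrt n\log n))$. The lower bound also holds for additive error with $D_{\max}=1$. At this budget, Ray's worst-case bound $\widetilde O(D_{\max}/\sqrt n)$ can thus be improved only by logarithmic factors. Guaranteeing relative error $1/n$ takes $\Theta(n^{3/2})$ queries.

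### 5.3 The role of the assumptions

**Proposition 9 (Pairs chosen in advance).**
$$q_{\rm fix}(n,\varepsilon,0)=\Theta(\min\{n^2,n/\varepsilon^2\}),\qquad q_{\rm fix}(n,\varepsilon,\tfrac14)=\Theta(\min\{n^2,n+1/\varepsilon^2\}).$$
The lower bounds hold on $\ell_1$ pseudometrics. The upper bounds are attained by weighted edge sums.

The upper bounds here follow from standard facts. The lower bounds show that nonlinear post-processing cannot improve on the best edge sums by more than a constant factor.

**Proposition 10 (Nuclear norm alone).** Let $\varepsilon<1/6$, and let $\rho_*(D)=\|D\|_*/(n\,\mathrm{SND}(D))$ as in [23]. A deterministic adaptive estimator with relative error $\varepsilon$ on all metrics satisfying $\rho_*(D)\le5$ needs $\Omega(\min\{n^2,n/\varepsilon^2\})$ queries.

Ray's $O(1/\sqrt d)$ spectral rate is therefore optimal under its own hypothesis, even among deterministic adaptive estimators.

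## 6 Discussion

**When adaptivity helps.** On $\mathcal N_n$ at constant confidence, a random graph is already optimal for $\varepsilon\ge n^{-1/2}$. Landmarks help at finer accuracy, and whenever a deterministic guarantee with small $\varepsilon$ is required. A deterministic guarantee is useful in diversity control, since it holds at every training step however the policies respond to earlier measurements.

**Limitations and future work.** The results are theoretical, and we report no experiments. The constants are large, and landmark selection uses $O(\log n)$ rounds of queries and dense linear algebra. We make no accuracy claim for full-covariance Gaussian policies. The lower bounds concern worst-case inputs accessed through pairwise distances. They leave room for better performance on trained teams, and for methods that inspect the action distributions directly.

## 7 Conclusion

For negative-type distances, suitably chosen edge sums are optimal among non-adaptive estimators, both deterministically and at constant confidence. Adaptive selection makes the dependence on $1/\varepsilon$ linear. Teams whose agents are pairwise either identical or at distance one show that the resulting bound is tight.

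## Appendix A: Proofs

### Proof of Proposition 2 (Geometry of SND)

For diagonal Gaussians, $W_2$ is the Euclidean distance between the vectors of means and standard deviations. Total variation is half an $\ell_1$ distance. Each observation thus contributes an element of $\mathcal N_n$, and this cone is closed under averaging.

Conversely, let $D_{ij}=\|y_i-y_j\|_1$ with $y_i\in\mathbb R^h$. Take distinct observations $o_1,\dots,o_h$, with relative frequencies $f_1,\dots,f_h>0$. Give agent $i$ unit variance, mean $y_i(s)/f_s$ at $o_s$, and mean zero elsewhere. The averaged $W_2$ distance is $D_{ij}$. ∎

### Proof of Theorem 3 (Deterministic landmarks)

We use the row-selection theorem of Cohen, Nelson and Woodruff [12], which extends [3].

> Let $\kappa\ge1$ and $0<\eta<1$. Suppose finitely many vectors $v_i$ satisfy $\|\sum_i v_iv_i^\top\|_{\rm op}\le1$ and $\sum_i\|v_i\|^2\le\kappa$. One can deterministically compute weights $s_i\ge0$, of which $O(\kappa/\eta^2)$ are nonzero, such that $\|\sum_i(s_i-1)v_iv_i^\top\|_{\rm op}\le\eta$.

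**Lemma 11 (Reducing one block).** Let $A=\sum_i y_iy_i^\top$, $\tau=\tau_k(A)$ and $0<\eta<1$. From the Gram matrix of the $y_i$ one can compute weights $s_i\ge0$, at most $C_1k/\eta^2$ of them nonzero, such that $B=\sum_is_iy_iy_i^\top$ satisfies:

(a) $\pm(B-A)\preceq\eta\,(A+(\tau/k)I)$;

(b) $\operatorname{tr}(BQ)\le(1+5\eta)\operatorname{tr}(AQ)$ for every orthogonal projection $Q$ of corank at most $k$ in the ambient space.

Here $C_1$ is an absolute constant.

*Proof.* The Gram matrix provides coordinates on the span of the $y_i$. On that span put $H=(A+(\tau/k)I)^{-1/2}$. Let $Q_A$ be the ambient projection onto the orthogonal complement of the top $\min\{k,\operatorname{rank}A\}$ eigenvectors of $A$. Define
$$v_i=\big(Hy_i,\ \|Q_Ay_i\|/\sqrt\tau\big).$$
If $\tau=0$, then $Q_Ay_i=0$, and we set the last coordinate to zero.

Both diagonal blocks of the PSD matrix $\sum_i v_iv_i^\top$ have norm at most $1$, so its norm is at most $2$. The first block has trace $\sum_{\lambda_j>0}\lambda_j/(\lambda_j+\tau/k)\le2k$. The total trace is therefore at most $2k+1$.

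Apply the cited theorem to $v_i/\sqrt2$, with $\kappa=2k$ and accuracy $\eta/2$. Write $E=B-A$. The first diagonal block gives (a), since $A$ and $B$ vanish off the span. The last diagonal entry gives $|\operatorname{tr}(EQ_A)|\le\eta\tau$.

For (b), let $Q'$ project onto the intersection of the ranges of $Q$ and $Q_A$. Both $Q-Q'$ and $Q_A-Q'$ are projections of rank at most $k$. By (a),
$$\begin{aligned}
\operatorname{tr}(EQ)&=\operatorname{tr}(EQ_A)+\operatorname{tr}\big(E(Q-Q')\big)-\operatorname{tr}\big(E(Q_A-Q')\big)\\
&\le\eta\tau+\eta\big(\operatorname{tr}(AQ)+\tau\big)+2\eta\tau .
\end{aligned}$$
Since $\tau\le\operatorname{tr}(AQ)$, this proves (b). ∎

*The algorithm.* Write $K_{ij}=\langle\phi_i,\phi_j\rangle$. Maintain weights $w_i$, initially all $1$, and call $i$ active if $w_i>0$. For $\ell=1,2,\dots$ set
$$\eta_\ell=\frac1{20\ell^2},\qquad t_\ell=\lceil C_1k/\eta_\ell^2\rceil .$$
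At level $\ell$ there are two cases.

1. If at least $2t_\ell$ indices are active, split them into blocks with sizes in $[2t_\ell,4t_\ell)$. Read the principal submatrix of each block. Apply Lemma 11 to its vectors $\sqrt{w_i}\,\phi_i$ with accuracy $\eta_\ell$, and replace $w_i$ by $s_iw_i$.
2. Otherwise, treat all active indices as one block, reduce it in the same way with accuracy $1/10$, and stop.

Let $\Lambda$ be the final active set, so $|\Lambda|\le100C_1k$. Read the columns indexed by $\Lambda$.

*Query count.* Each nonfinal level at least halves the active set. Level $\ell$ thus reads at most $4t_\ell\,2^{1-\ell}n$ entries. Including the final columns, the total is $O(nk\sum_\ell\ell^42^{-\ell})=O(nk)$.

*Error.* Let $A_\ell=\sum_iw_i\phi_i\phi_i^\top$ at the start of level $\ell$, and let $B$ be this matrix at termination. Put $\tau=\tau_k(K)=\tau_k(A_1)$, and let $Q_*$ attain the minimum defining $\tau_k(A_1)$.

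The accuracies of all levels, including the last, sum to at most $1/5$. Summing (b) over blocks and iterating gives $\operatorname{tr}(A_\ell Q_*)\le e\tau\le3\tau$. If $A_{\ell,g}$ is the contribution of block $g$, it follows that
$$\sum_g\tau_k(A_{\ell,g})\le\sum_g\operatorname{tr}(A_{\ell,g}Q_*)\le3\tau .$$
By (a), a level with accuracy $\eta$ therefore produces a matrix at least $(1-\eta)A_\ell-3\eta(\tau/k)I$. Iterating,
$$B\succeq\tfrac45A_1-\tfrac35(\tau/k)I .$$

Let $P$ project onto the orthogonal complement of $\{\phi_i:i\in\Lambda\}$. Then $PBP=0$, so $\|PA_1P\|_{\rm op}\le\tau/k$. The residual $Z=K-\widetilde K$ is the Gram matrix of the vectors $P\phi_i$. Hence it is PSD and has the same nonzero eigenvalues as $PA_1P$. This proves the spectral bound.

Finally, $Z\preceq K$ gives $\tau_r(Z)\le\tau_r(K)$. For $r\le k$ we obtain $\operatorname{tr}Z\le r\tau/k+\tau_r(K)\le(1+r/k)\tau_r(K)$. ∎

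### Proof of Theorem 5 (Accuracy)

Translate so that $x_1=0$, and let $\bar x$ be the mean of the $x_i$. Projecting orthogonally to $\bar x$ shows that
$$\tau:=\tau_k(K)\le\tau_1(K)\le\sum_i\|x_i-\bar x\|^2=\frac{n-1}2\,\mathrm{SND}(D).$$
The identity $\sum_{i,j}D_{ij}=2n\operatorname{tr}K-2\cdot\mathbf 1^\top K\mathbf 1$ gives
$$\mathrm{SND}_\Lambda-\mathrm{SND}(D)=\frac{2\cdot\mathbf 1^\top Z\mathbf 1}{n(n-1)}=\mathbb EY .$$
By Theorem 3, $0\le\mathbf 1^\top Z\mathbf 1\le n\tau/k$. This proves the deterministic bound.

Theorem 3 also gives $\|Z\|_F^2\le\|Z\|_{\rm op}\operatorname{tr}Z\le2\tau^2/k$. Therefore
$$\mathbb EY^2=\frac{4\|Z\|_F^2}{(n-1)^2}\le\frac{2\,\mathrm{SND}(D)^2}k .$$
By Chebyshev's inequality, each mean in Definition 1 is within $(3/k)\sqrt{L/n}\,\mathrm{SND}(D)$ of $\mathbb EY$ with probability at least $3/4$. By Hoeffding's inequality, the median fails with probability at most $e^{-\lceil8L\rceil/8}\le\delta$. Since $1\le L\le n$, there are at most $18nk$ samples. ∎

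### Proof of Theorem 6 (Adaptive lower bound)

*Relative error.* On the zero matrix the estimator must output $0$ with probability at least $3/4$, and its queries touch at most $2m$ agents. Move one uniformly random agent to distance $1$ from the rest. The output is still $0$, which is now incorrect, with probability at least $3/4-2m/n$. Hence $m\ge n/4$.

Partition metrics have SND at most $1$, so relative error $\varepsilon$ implies additive error $\varepsilon$. It remains to prove the additive statement. We may assume $n\ge2\cdot10^6$, since otherwise $m\ge n/4$ already gives $m=\Omega(n^2)$.

*The instances.* Set
$$\alpha=10^{-7},\qquad\Delta=\Big\lceil\frac{2m}{\alpha n}\Big\rceil,\qquad R=\Delta/\alpha .$$
For $s\ge0$ let $p_s=e^s/(1+e^s)$. Under $\mathbb P_s$, draw independent labels $c_i\in\{0,1,\dots,R\}$, giving each nonzero value probability $p_s/R$. If $N$ counts the nonzero labels, then
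$$\mathbb P_s(c)=\frac{(e^s/R)^{N(c)}}{(1+e^s)^n}.\tag{1}$$
Distinct agents *collide* if they have the same nonzero label. Put $D_{ij}=0$ for colliding pairs and $D_{ij}=1$ for all other distinct pairs. This is a partition metric. If $S$ counts the colliding pairs, then $\mathrm{SND}(D)=1-S/\binom n2$.

*Transcripts.* Fix the estimator's random seed. Call an agent *exposed* once it has taken part in a query that found a collision, or in $\Delta$ queries in total. The transcript $T$ records all queries and answers, together with each agent's label at the moment it becomes exposed. The output is a function of $T$.

Let $U$ be the set of unexposed agents and $X=n-|U|$. The labelings that produce $T$ are exactly those that have the recorded labels outside $U$ and no collision on any queried pair meeting $U$. Every agent in $U$ has fewer than $\Delta$ queried partners. The same description holds at every intermediate time.

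**Lemma 12 (Posterior variance).** For every transcript $T$ and every $s\ge0$,
$$\operatorname{Var}_s(N\mid T)\ge(1-2\alpha)\,|U|\,p_s(1-p_s).$$

*Proof.* Assume $U\ne\emptyset$. All expectations in this proof are under $\mathbb P_s(\,\cdot\mid T)$. Let $M$ count the nonzero labels in $U$, so that $N-M$ is constant. Put $\nu=\mathbb EM$ and $w=e^s/R$.

A *move* changes one zero label in $U$ to a nonzero label while preserving consistency with $T$. Let $F(c)$ be the number of moves available at $c$. A move multiplies the probability (1) by $w$. Each consistent labeling $c'$ is the result of exactly $M(c')$ moves, because resetting a label in $U$ to zero preserves consistency. Thus, for every function $f$,
$$w\,\mathbb E\sum_{c':\,c\to c'}f(c')=\mathbb E[Mf].\tag{2}$$

A move at agent $i$ removes at most $R$ moves at $i$, and at most one move at each queried partner of $i$. So $F(c')\ge F(c)-(R+\Delta)$. Taking $f=1$, $f=M$ and $f=F$ in (2) gives
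$$w\,\mathbb EF=\nu,\qquad w\,\mathbb E[FM]=\mathbb EM^2-\nu,\qquad\mathbb E[MF]\ge w\,\mathbb EF^2-(R+\Delta)\nu .$$
Let $\xi=M-wF$. These relations yield $\mathbb E\xi=0$, $\mathbb E[\xi M]=\nu$, and
$$\mathbb E\xi^2=\nu-w\,\mathbb E[MF]+w^2\,\mathbb EF^2\le\nu\big(1+w(R+\Delta)\big).$$
By Cauchy–Schwarz,
$$\operatorname{Var}M\ge\frac{\nu}{1+w(R+\Delta)}\ge\frac{\nu\,(1-p_s)}{1+\alpha}.$$

Given all other labels, an agent in $U$ has at least $R-\Delta$ permitted nonzero labels. Its label is therefore nonzero with probability at least
$$\frac{(1-\alpha)e^s}{1+(1-\alpha)e^s}\ge(1-\alpha)p_s .$$
Hence $\nu\ge(1-\alpha)p_s|U|$. The lemma follows from $(1-\alpha)/(1+\alpha)\ge1-2\alpha$. ∎

**Lemma 13 (Information in the transcript).** For $\theta\ge0$, the laws of $T$ satisfy
$$\mathrm{KL}(\mathbb P_0^T\,\|\,\mathbb P_\theta^T)\le\alpha n\theta^2/2 .$$

*Proof.* At most $2m/\Delta$ agents take part in $\Delta$ queries. Now consider a query with a currently unexposed endpoint $i$. Under $\mathbb P_0$, given the transcript so far and all other labels, the value $c_i=0$ has weight $1$ and each permitted nonzero value has weight $1/R$. The query thus finds a collision with probability at most $1/R$. Consequently
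$$\mathbb E_0X\le\frac{2m}\Delta+\frac{2m}R\le\frac{4m}\Delta\le2\alpha n .$$

Let $f_T(s)=\log\mathbb P_s(T)$. By (1) and Lemma 12,
$$-f_T''(s)=np_s(1-p_s)-\operatorname{Var}_s(N\mid T)\le\tfrac14(2\alpha n+X).$$
Also $\mathbb E_0f_T'(0)=0$, since the transcript probabilities sum to one. Taylor's formula gives
$$\mathrm{KL}(\mathbb P_0^T\,\|\,\mathbb P_\theta^T)=\int_0^\theta(\theta-s)\,\mathbb E_0[-f_T''(s)]\,ds\le\frac{\alpha n\theta^2}2 .\qquad∎$$

Averaging over the seed shows that Lemma 13 holds for randomized estimators, with the seed included in $T$.

**Lemma 14 (Fluctuations of the target).** If $R\le n/2$, $s\ge0$ and $x\ge0$, then
$$\operatorname{Var}_sS\le\frac{4n^3}{R^2},\qquad\mathbb P_s(S\le\mathbb E_sS-x)\le\exp\Big(-\frac{x^2R^2}{8n^3}\Big).$$

*Proof.* For a random variable $V\ge0$ and $t\ge0$, the inequality $e^{-u}\le1-u+u^2/2$ for $u\ge0$ gives, as in [19],
$$\mathbb Ee^{-t(V-\mathbb EV)}\le e^{t^2\mathbb EV^2/2}.\tag{3}$$
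Let $n_a$ count the agents with a given label $a\ne0$. It is binomial with mean $\mu=np_s/R\ge1$. With $W=n_a-\mu$,
$$\binom{n_a}2-\mathbb E\binom{n_a}2=(\mu-\tfrac12)W+\tfrac12(W^2-\mathbb EW^2).$$
Applying (3) to each Bernoulli summand gives $\mathbb Ee^{-tW}\le e^{t^2\mu/2}$. Also $\mathbb EW^4\le\mu+3\mu^2\le4\mu^3$. By Cauchy–Schwarz and (3),
$$\mathbb Ee^{-t\left(\binom{n_a}2-\mathbb E\binom{n_a}2\right)}\le\big(\mathbb Ee^{-t(2\mu-1)W}\big)^{1/2}\big(\mathbb Ee^{-t(W^2-\mathbb EW^2)}\big)^{1/2}\le e^{2t^2\mu^3}.$$

Multinomial counts are negatively associated [18]. In particular, $\mathbb E\prod_ag_a(n_a)\le\prod_a\mathbb Eg_a(n_a)$ for nonnegative nonincreasing functions $g_a$. Since $S=\sum_{a\ne0}\binom{n_a}2$,
$$\mathbb Ee^{-t(S-\mathbb ES)}\le e^{2t^2R\mu^3}\le e^{2t^2n^3/R^2}.$$
Letting $t\downarrow0$ gives the variance bound. Markov's inequality with $t=xR^2/(4n^3)$ gives the tail bound. ∎

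*Completing the proof.* Put
$$L'=\min\{\log(1/\delta),\,10^{-6}n\}\ge\log4,\qquad\theta=10^3\sqrt{L'/n}\le1 .$$
Suppose for contradiction that $R\le n/2$ and $\varepsilon\le\theta/(20R)$.

By concavity of $p_s$ on $[0,1]$, we have $p_\theta\ge\frac12+\frac\theta5$. As $\mathbb E_sS=\binom n2p_s^2/R$,
$$\mathbb E_\theta S-\mathbb E_0S\ge g:=\binom n2\frac\theta{5R}\ge\frac{n^2\theta}{20R}.$$
The estimator yields a value $\widehat S$ with $|\widehat S-S|\le g/4$, except with probability $\delta$. Let $\mathcal E$ be the event $\widehat S<\mathbb E_0S+g/2$. Chebyshev's inequality and Lemma 14 give
$$\mathbb P_0(\mathcal E)\ge\frac34-\frac{25600}{n\theta^2}\ge\frac23,\qquad\mathbb P_\theta(\mathcal E)\le\delta+e^{-n\theta^2/51200}\le1.01\,e^{-L'} .$$
The event $\mathcal E$ is determined by $T$. By the data-processing inequality,
$$\mathrm{KL}(\mathbb P_0^T\,\|\,\mathbb P_\theta^T)\ge\tfrac23(L'-0.01)-\log2\ge L'/10 .$$
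Lemma 13 bounds the same divergence by $L'/20$, a contradiction.

Hence $R>\min\{n/2,\theta/(20\varepsilon)\}$. Since $m\ge n/4$, we also have $R\le3m/(\alpha^2n)$. Together with $L'\ge10^{-6}L$, these give $m=\Omega(\min\{n^2,\sqrt{nL}/\varepsilon\})$. ∎

### Proof of Corollary 7 (Query complexity)

Theorem 6 gives the lower bound. If $\log(1/\delta)\le n$, use randomized Landmark-SND with $k=\lceil3\sqrt{L/n}/\varepsilon\rceil$. Otherwise use the deterministic version with $k=\lceil1/\varepsilon\rceil$. Reading the whole matrix gives the cap $n^2$. ∎

### Proof of Proposition 9 (Pairs chosen in advance)

*Deterministic upper bound.* By [3], there are nonnegative weights on $O(n/\varepsilon^2)$ pairs such that
$$\sum_{i<j}w_{ij}(z_i-z_j)^2=(1\pm\varepsilon)\sum_{i<j}(z_i-z_j)^2\quad\text{for all }z\in\mathbb R^n.$$
Sum this over the coordinates of the $x_i$.

*Randomized upper bound.* For a uniform permutation $\pi$, the statistic $(n-1)^{-1}\sum_iD_{i\pi(i)}$ has mean $\mathrm{SND}(D)$. By Hoeffding's formula [15], its variance is $(n-1)^{-3}$ times the squared Frobenius norm of the doubly centered matrix $D$. That squared norm is at most $\sum_{i,j}(D_{ij}-r_i-r_j)^2$ for any vector $r$.

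Take $r$ to be a row of $D$ with the smallest sum, so $\sum_ir_i\le(n-1)\mathrm{SND}(D)$. The triangle inequality gives $(D_{ij}-r_i-r_j)^2\le4r_ir_j$. The variance is thus at most $4\,\mathrm{SND}(D)^2/(n-1)$. Average over $\lceil16/(\varepsilon^2(n-1))\rceil$ independent permutations and apply Chebyshev's inequality.

*Randomized lower bound.* Theorem 6 gives $m\ge n/4$, so we may assume $\varepsilon\le1/16$. Let $H$ be a uniformly random set of $h=\lfloor8\varepsilon n\rfloor+2$ agents. Compare the partition into $H$ and its complement with the partition that further splits $H$ into singletons.

Their distance sums are $h(n-h)$ and $h(n-h)+\binom h2$. Since $h-1>8\varepsilon n$, no output is correct for both. With a common seed, both runs succeed with probability at least $1/2$, and then some queried pair lies inside $H$. The latter event has probability at most $mh^2/n^2$. Hence $m\ge\frac12(8\varepsilon+2/n)^{-2}$.

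*Deterministic lower bound.* Let the query graph $G$ have $m$ edges. We may assume $n/4\le m\le n^2/32$. The set $U$ of vertices of degree at most $4m/n$ has size at least $n/2$. It therefore contains at least $n^2/32$ non-edges.

Choose an odd integer $h$ with $4m/n\le h\le12m/n$, and draw independent uniform signs $a_1,\dots,a_n$. For $i\in U$, let $b_i$ be the majority of the signs of its neighbors in $U$, padded to $h$ signs with fresh independent ones. For distinct $i,j\in U$, we have $\mathbb E[a_ib_j]=\gamma$ if $ij$ is an edge and $0$ otherwise, where
$$1\ge\gamma=\frac{\mathbb E|\zeta_1+\dots+\zeta_h|}h\ge\frac1{\sqrt{3h}} .$$
Here the $\zeta_l$ are independent uniform signs. The last bound follows from Hölder's inequality and the second and fourth moments of their sum.

For each $i\in U$ independently, let $\sigma_i^\pm$ equal $a_i$ or $\pm b_i$, each with probability $1/2$. Outside $U$, put $\sigma_i^\pm=a_i$. Then
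$$D^\pm_{ij}=\mathbb E|\sigma_i^\pm-\sigma_j^\pm|=1-\mathbb E[\sigma_i^\pm\sigma_j^\pm]$$
are $\ell_1$ pseudometrics. The difference $D^--D^+$ equals $\gamma$ on edges inside $U$ and vanishes elsewhere. For $i\ne j$ define
$$D_{ij}=D^+_{ij}+\gamma,\qquad D'_{ij}=D^-_{ij}+\gamma\,\mathbf 1[\{i,j\}\not\subseteq U].$$
Both are $\ell_1$ pseudometrics with entries at most $3$. Their difference equals $\gamma$ on non-edges inside $U$ and vanishes elsewhere.

So $D$ and $D'$ agree on $G$, while their SND values differ by at least $\gamma/16$. Correctness on both forces $6\varepsilon\ge\gamma/16$, and hence $m=\Omega(n/\varepsilon^2)$. ∎

### Proof of Proposition 10 (Nuclear norm alone)

We use a constant-answer adversary, as in the lower bounds of [6]. Let $J$ be the all-ones matrix, and run the estimator on $D=J-I$. Let $A_G$ be the adjacency matrix of its queries. Assume the budget satisfies $m\le\frac12\binom n2$, and put
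$$\gamma=\min\{1,\sqrt{n/(2m)}\},\qquad D'=(1+\gamma)(J-I)-\gamma A_G .$$
The off-diagonal entries of $D'$ lie in $[1,2]$, so it is a metric. Since $\|J-I\|_*\le2n$ and $\|A_G\|_*\le\sqrt{2mn}$, both $D$ and $D'$ have $\rho_*\le5$.

The two inputs give identical answers, while $\mathrm{SND}(D')-\mathrm{SND}(D)\ge\gamma/2$. Correctness on both forces $\gamma\le6\varepsilon<1$. Therefore $m\ge n/(72\varepsilon^2)$. ∎
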